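# Equivalent impulse schedules for scalar linear Volterra equations of convolution type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all pairs of finite schedules of proportional impulses that drive a scalar linear Volterra equation of convolution type, with constant forcing, to the same terminal state for every continuous memory kernel. The impulse times and strengths are arbitrary real numbers. Two such schedules differ by reversals of nested blocks and by at most one rearrangement of a pattern of cotangent strengths, at the outermost level. The case of equal strengths at integer times is the theorem of Billera, Thomas and van Willigenburg on equality of ribbon Schur functions.

## 1. Introduction.

In a scalar linear differential equation, the timing of proportional impulses has no effect on the terminal state, because each impulse only multiplies that state by a constant. In a Volterra equation an impulse changes the present and leaves the remembered past intact, so its timing matters. This occurs, for example, when the adults of an age-structured population are harvested at isolated instants.

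Belbas and Schmidt obtained optimality conditions for impulsive Volterra equations, with fixed impulse times in [BS1] and variable times in [BS2]. They express the solution of a linear equation through a sum over increasing paths in the set of impulse times. We ask how much of the schedule this sum retains: *when do two schedules give the same terminal state, whatever the memory kernel is?* We treat scalar linear convolution equations with constant forcing.

Reversing time gives one such coincidence, and there are less evident ones. Let the horizon be 5 and let $\varphi=(1+\sqrt5)/2$. Then strengths $(\varphi^2,\varphi,1)$ at times $(1,2,3)$ always give the same terminal state as strengths $(\varphi,\varphi^2,1)$ at times $(1,3,4)$.

The closest earlier work is combinatorial. For equal strengths at integer times, the path sum is a rescaled ribbon Schur function. Billera, Thomas and van Willigenburg [BTW, Theorem 4.1] proved that two of these functions agree exactly when their indices have factorizations that differ by reversing factors. Their theorem was carried over to vertex-weighted paths in [AWW, ACSZ], which again corresponds to one common strength. Our composition of schedules, and the proof that factors may be reversed, are adapted from [BTW]. The general plan of deducing periodicity from short paths also has a counterpart there.

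Two other ideas have earlier sources. The cotangent identity of section 4 is in substance a known property of Klyachko's idempotent [K, KLT]. Gallai's theorem [G], which we use in section 5, also underlies related results on tournaments [BILT] and on matrices with equal principal minors (see the account in [CGGR]).

In this paper we classify the coincidences for arbitrary real strengths and times (Theorem 8.1). Unequal strengths add exactly one family to the nested reversals. It consists of cotangent patterns, it includes the example above, and it enters only through the outermost factor. The main work is the proof that there are no others.

## 2. Statement of the problem.

We consider

$$y(t)=1+\int_0^tK(t-s)y(s)\,ds+\sum_{i:\ \tau_i<t}a_i\,y(\tau_i^-),\qquad 0\le t\le T, \tag{2.1}$$

where $K$ is real and continuous, $0<\tau_1<\dots<\tau_N<T$, and the strengths $a_i$ are nonzero reals. Thus $y(\tau_i^+)=(1+a_i)y(\tau_i^-)$.

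The *schedule* is the function $q$ on $(0,T)$ with $q(\tau_i)=a_i$ and $q=0$ elsewhere. Two schedules with horizon $T$ are *equivalent*, written $q\sim\tilde q$, if they give the same $y(T)$ for every $K$. The *reversal* of $q$ is $q^*(x)=q(T-x)$.

A *word* of order $n\ge1$ is a real vector $b=(b_1,\dots,b_{n-1})$, with zero entries allowed. We regard it as a schedule on $(0,n)$ supported on the integers. If $p$ is a schedule with horizon $L$, then $b\circ p$ is the schedule with horizon $nL$ that runs $n$ copies of $p$ and has strength $b_j$ at the junction $jL$. This operation is associative, and $(b\circ p)^*=b^*\circ p^*$.

Two words of order $n$ form a *cotangent pair* if

$$b_j=\kappa+\lambda\cot\frac{\pi gj}{n},\qquad \tilde b_j=\kappa+\lambda\cot\frac{\pi g'j}{n}, \tag{2.2}$$

with $\kappa,\lambda$ real and $g,g'$ integers prime to $n$. The empty words ($n=1$) are included.

We shall show that $q\sim\tilde q$ exactly when, for some $m\ge0$,

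$$\begin{gathered}q=b^0\circ b^1\circ\dots\circ b^m\circ p,\qquad \tilde q=\tilde b^0\circ\tilde b^1\circ\dots\circ\tilde b^m\circ\tilde p,\\ (b^0,\tilde b^0)\text{ is a cotangent pair},\quad \tilde b^j\in\{b^j,(b^j)^*\}\ \ (j\ge1),\quad \tilde p\in\{p,p^*\}.\end{gathered} \tag{2.3}$$

A note on terminology: a *group* is an additive subgroup of $\mathbb R$, and a *lattice* is a group $L\mathbb Z$ with $L>0$. A function $q$ is *$G$-periodic off $G$* if $q(x+h)=q(x)$ for all $h\in G$ and $x\notin G$. The indicator of $G$ is $1_G$.

## 3. Background on the path expansion.

Let $k$ be the solution of (2.1) without impulses. By linearity,

$$y(t)=k(t)+\sum_{i:\ \tau_i<t}a_i\,k(t-\tau_i)\,y(\tau_i^-). \tag{3.1}$$

Iteration, as in [BS2, section 3], gives the finite sum over increasing paths

$$y(T)=\sum_{m\ge0}\ \sum_{0<s_1<\dots<s_m<T}q(s_1)\cdots q(s_m)\,k(s_1)k(s_2-s_1)\cdots k(T-s_m), \tag{3.2}$$

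in which the term $m=0$ is $k(T)$.

Every $C^1$ function $k$ with $k(0)=1$ occurs, since the Volterra equation $k'=K+K*k'$ can be solved for $K$. Hence the finitely many values of $k$ in (3.2) are independent variables.

For a tuple $X=(x_1,\dots,x_m)$ of positive *steps* with sum $T$, we set

$$F_q(X)=\sum_{\sigma\in S_m}\ \prod_{j=1}^{m-1}q(x_{\sigma(1)}+\dots+x_{\sigma(j)}),$$

where $S_m$ is the symmetric group. Comparing coefficients in (3.2), we find

$$q\sim\tilde q\iff F_q(X)=F_{\tilde q}(X)\ \text{ for all }X. \tag{3.3}$$

Reversing the order of the steps gives $F_{q^*}=F_q$, so $q^*\sim q$. If $G$ is a group containing $T$, then $F_{q1_G}(X)$ equals $F_q(X)$ when all steps lie in $G$, and is zero otherwise. Thus *restricting* both schedules to $G$ preserves equivalence.

## 4. Operations that preserve the terminal state.

We cut each path for $b\circ p$ at the junctions that it visits. The pieces leading from $iL$ to $jL$ have a total weight that depends only on $j-i$, $p$ and $k$. Hence (3.2) for $b\circ p$ is (3.2) for $b$ with a new function $k$. Therefore $b\sim\tilde b$ implies $b\circ p\sim\tilde b\circ p$.

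In particular,
$$b\circ p\sim b^*\circ p^*\sim b\circ p^*.$$
So any tail of a factorization may be reversed. Two such operations reverse a single factor.

Next, let $b$ be a word of order $n$. Put $R_j=y(j^-)$ and $\mathbf k(z)=\sum_{j=1}^nk(j)z^j$. Modulo $z^{n+1}$, equation (3.1) reads

$$\sum_{j=1}^nR_jz^j\equiv\mathbf k(z)\Big(1+\sum_{j=1}^{n-1}b_jR_jz^j\Big). \tag{4.1}$$

Adding $\kappa$ to every $b_j$ has the same effect as replacing $\mathbf k$ by $\mathbf k/(1-\kappa\mathbf k)$. Consequently, adding a common constant to two words preserves equivalence.

Now take $b_j=\lambda\cot(\pi gj/n)$ with $\lambda\neq0$ and $g$ prime to $n$. Set

$$\xi=e^{2\pi\mathrm ig/n},\qquad \Phi(z)=1+\sum_{j=1}^{n-1}\frac{2\mathrm i\lambda R_j}{\xi^j-1}z^j.$$

Since $b_j=\mathrm i\lambda(\xi^j+1)/(\xi^j-1)$, equation (4.1) becomes

$$(1-\mathrm i\lambda\mathbf k(z))\,\Phi(\xi z)+2\mathrm i\lambda R_nz^n\equiv(1+\mathrm i\lambda\mathbf k(z))\,\Phi(z).$$

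We take formal logarithms. The coefficients of $z^n$ in $\log\Phi(\xi z)$ and $\log\Phi(z)$ agree. Hence $\lambda R_n$ is the coefficient of $z^n$ in $\arctan(\lambda\mathbf k(z))$, which does not depend on $g$. Thus cotangent pairs are equivalent, and we have proved:

**Theorem 4.1.** Schedules of the form (2.3) are equivalent. ///

## 5. Necessary conditions arising from short paths.

Let $q\sim\tilde q$. We extend both schedules $T$-periodically, with value zero on $T\mathbb Z$. For two steps, (3.3) says that they have the same even part $e$. We write

$$q=e+o,\qquad \tilde q=e+\tilde o,\qquad o=u+v,\qquad \tilde o=u-v,$$

with $u,v$ odd. Replacing $\tilde q$ by $\tilde q^*$ interchanges $u$ and $v$. We set

$$W(x,y)=u(x)v(y)+u(y)v(x)=\tfrac12\big(o(x)o(y)-\tilde o(x)\tilde o(y)\big).$$

For three steps, $F_q=2\sum_{i<j}\big(e(x_i)e(x_j)-o(x_i)o(x_j)\big)$. Using also oddness, we obtain

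$$W(x,y)+W(y,z)+W(z,x)=0\qquad(x+y+z\in T\mathbb Z,\quad x,y,z\notin T\mathbb Z). \tag{5.1}$$

For four steps, with $\{l,m\}$ complementary to $\{i,j\}$ in $\{1,2,3,4\}$,

$$F_q=\sum_{i<j}\big(q(x_i)+q(x_j)\big)\,q(x_i+x_j)\,\big(q(-x_l)+q(-x_m)\big).$$

The terms of odd degree in $o$ cancel. Abbreviating $o_i=o(x_i)$ and $e_i=e(x_i)$, the quadratic terms are

$$\sum_{i<j}\big[2(o_i+o_j)\,o(x_i+x_j)(e_l+e_m)-(o_i+o_j)(o_l+o_m)\,e(x_i+x_j)\big].$$

By (5.1), replacing $o$ by $\tilde o$ changes $(o_i+o_j)o(x_i+x_j)$ and $o_io_j$ by the same amount. Thus, for four positive steps with sum $T$,

$$\sum_{i<j}W(x_i,x_j)\big[e(x_l)+e(x_m)-e(x_i+x_l)-e(x_i+x_m)\big]=0. \tag{5.2}$$

The rest of this section concerns (5.1) alone. We call two odd $T$-periodic functions, each with finite support in a period, *compatible modulo $T$* if they satisfy (5.1). Restriction to a group containing $T$ preserves compatibility. We write $\langle u\rangle$ for the group generated by $T$ and the support of $u$.

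Let $u,v$ be compatible and nonzero. If $v(h)\ne0$ and $x\notin\langle v\rangle$, the triple $(h,x,-x-h)$ gives $u(x+h)=u(x)$. So $u$ is $\langle v\rangle$-periodic off $\langle v\rangle$. If $u$ does not vanish identically there, its discrete support contains a coset of $\langle v\rangle$, so $\langle v\rangle$ is a lattice.

If $u=v$ and $u(x)\neq0$, the triple $(x,x,-2x)$ gives $u(2x)=u(x)/2$. Then $u$ takes infinitely many values, which is impossible.

Suppose now that $\langle u\rangle=\langle v\rangle$. If this group is not a lattice, there is a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb R$ that vanishes at $T$ but not on the whole group. Let $x$ and $y$ maximize $\chi$ on the supports of $u$ and $v$. Both maxima are positive, and we may assume $\chi(x)\ge\chi(y)$. If $v(x)\ne0$, we choose $y=x$. Then $W(x,y)\neq0$, while $u$ and $v$ vanish at $x+y\notin T\mathbb Z$. This contradicts (5.1).

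After rescaling, the common group is therefore $\mathbb Z$, and $T=n\ge3$.

*Fourier transformation.* On $\mathbb Z_n$, put $\zeta=e^{2\pi\mathrm i/n}$ and $\hat u(\alpha)=\sum_xu(x)\zeta^{\alpha x}$. Then $\hat u=\mathrm iU$ and $\hat v=\mathrm iV$, with $U,V$ real and odd. When $z=0$, the left side of (5.1) equals $-2u(x)v(x)$, and similarly when $x=0$ or $y=0$.

We multiply that left side by $\zeta^{\alpha x+\beta y+\gamma z}$ and sum over $x+y+z=0$. With $(A_1,A_2,A_3)=(\alpha-\beta,\beta-\gamma,\gamma-\alpha)$, the result is

$$\Big(\sum_jU(A_j)\Big)\Big(\sum_jV(A_j)\Big)=\sum_jZ(A_j),\qquad Z=UV-2\widehat{uv}.$$

The function $Z$ is even, and the choice $(A,-A,0)$ gives $2Z(A)+Z(0)=0$ for all $A$. Hence $Z=0$. Writing $P=(U,V)$, we conclude that

$$\omega(\alpha,\beta,\gamma):=P(\alpha-\beta)+P(\beta-\gamma)+P(\gamma-\alpha)\ \text{ lies on a coordinate axis of }\mathbb R^2. \tag{5.3}$$

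*A minimal cluster.* Call a proper subset $C\subset\mathbb Z_n$ with $|C|\ge2$ a *cluster* if, for all $\alpha,\beta\in C$, the vector $M(\alpha,\beta)=\omega(\alpha,\beta,\delta)$ is independent of $\delta\notin C$. The complement of a point is a cluster. We fix a minimal cluster $C$. On it, $M$ is antisymmetric and

$$\omega(\alpha,\beta,\gamma)=M(\alpha,\beta)+M(\beta,\gamma)+M(\gamma,\alpha).$$

Say that $\gamma\in C\setminus C'$ *splits* $C'\subset C$ if $M(\gamma,\cdot)$ is not constant on $C'$. By minimality, every proper subset of $C$ with at least two points is split by some point.

Colour a pair in $C$ *red* if the first coordinate of $M$ is nonzero on it, and *blue* if the second is. By (5.3), no pair has both colours, and

$$\beta\gamma\text{ blue},\quad \alpha\beta,\alpha\gamma\text{ not blue}\quad\Longrightarrow\quad M(\alpha,\beta)=M(\alpha,\gamma). \tag{5.4}$$

The same holds with red in place of blue.

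There is a blue pair. Otherwise, for distinct $\alpha,\beta\in C$, the function $V(\cdot+\alpha-\beta)-V$ would be constant, hence zero. Then $v$ would be supported in a proper subgroup of $\mathbb Z_n$.

By (5.4), no point splits a component of the blue graph. Hence the blue graph is connected, and likewise the red graph.

A *module* of a graph is a nonempty set of vertices such that each outside vertex is adjacent to all of it or to none of it. Let $C'\ne C$ have maximal size among the proper modules of the two graphs, and suppose that it is a blue module. Form $C^+$ by adding all points that split $C'$ and have no blue edge to it. Let $\gamma$ be an added point and $\delta\notin C^+$.

- If $\delta$ is blue to $C'$ but not to $\gamma$, then (5.4) gives $M(\gamma,\alpha)=M(\gamma,\delta)$ for all $\alpha\in C'$.
- If $\delta$ is blue to $\gamma$ but not to $C'$, then $\delta$ does not split $C'$, and (5.4) gives $M(\alpha,\gamma)=M(\alpha,\delta)$ for all $\alpha\in C'$.

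Both cases contradict the fact that $\gamma$ splits $C'$. Thus $C^+$ is a blue module. It is proper, since some outside point is blue to $C'$. So $C^+=C'$.

The first coordinate of $M(\gamma,\cdot)$ is therefore constant on $C'$ for every $\gamma\in C\setminus C'$. Then $C'$ is also a red module, and the same argument applies to the second coordinate. Hence no point splits $C'$, and $|C'|=1$.

We now use the following case of Gallai's decomposition theorem [G]. *If the only modules of a finite graph are the single vertices and the whole vertex set, then any two edges are joined by a chain of edges in which consecutive members have the form $\alpha\beta,\alpha\beta'$, with $\beta\beta'$ a non-edge.*

We apply it to the complements of the blue and red graphs, which have the same modules as those graphs. By (5.4), there are $r,r'>0$ such that $M=(\pm r,0)$ on every non-blue pair and $M=(0,\pm r')$ on every non-red pair.

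No red triangle is *cyclic*, in the sense that $M(\alpha,\beta)=M(\beta,\gamma)=M(\gamma,\alpha)$. Suppose that one is, and let $\alpha\beta'$ follow $\alpha\beta$ in a chain, so that $\beta\beta'$ is blue. Three applications of (5.4) show that $M(\alpha,\beta')=M(\alpha,\beta)$, that $\beta'\gamma$ is not blue, and that $M(\gamma,\beta')=M(\gamma,\beta)$. So $\alpha\beta'\gamma$ is cyclic too. Then every red edge, even $\alpha\gamma$, forms a cyclic triangle with $\gamma$, which is absurd. The same argument excludes cyclic blue triangles.

*Recovery of $u$ and $v$.* Fix a sign and put $S=U/r\pm V/r'$. Let $M_S$ and $\omega_S$ be the corresponding combinations of the coordinates of $M$ and $\omega$. Then $M_S=\pm1$ on distinct points. It has no cyclic triangle, since one with both colours would violate (5.3). So $M_S$ defines a linear order on $C$.

Choose consecutive $\alpha,\beta$ with $M_S(\alpha,\beta)=1$. Then $\omega_S(\alpha,\beta,\gamma)=1$ for all $\gamma\in\mathbb Z_n\setminus\{\alpha,\beta\}$. With $g=\alpha-\beta$, this means

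$$S(A)-S(A-g)=S(g)-1+1_{\{0,g\}}(A)\qquad(A\in\mathbb Z_n).$$

Fourier inversion gives, for $x\neq0$,

$$\big(u(x)/r\pm v(x)/r'\big)(1-\zeta^{-gx})=\frac{\mathrm i}{n}(1+\zeta^{-gx}).$$

Hence $g$ is prime to $n$, and $u(x)/r\pm v(x)/r'=n^{-1}\cot(\pi gx/n)$, where $g$ depends on the sign.

We collect these facts.

**Theorem 5.1.** Let $u,v$ be nonzero and compatible modulo $T$.

(a) The function $u$ is $\langle v\rangle$-periodic off $\langle v\rangle$. If $\langle u\rangle\not\subset\langle v\rangle$, then $\langle v\rangle$ is a lattice.

(b) $u\ne v$.

(c) If $\langle u\rangle=\langle v\rangle$, this group is a lattice. Rescale it to $\mathbb Z$, with $T=n$. Then
$$u=\lambda(c+c'),\qquad v=\mu(c-c')\qquad\text{on }\{1,\dots,n-1\},$$
where $\lambda\mu\neq0$, $c(j)=\cot(\pi gj/n)$, $c'(j)=\cot(\pi g'j/n)$, the integers $g,g'$ are prime to $n$, and $g\not\equiv\pm g'\pmod n$. In particular, $u(1)v(1)\neq0$. ///

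## 6. The case of distinct groups.

Our aim is to find a common repeated block in $q$ and $\tilde q$ when $\langle u\rangle\not\subset\langle v\rangle$. We need a weaker form of equivalence and two auxiliary facts.

Let $\Lambda$ be a lattice containing $t$. A tuple with sum $t$ is *$\Lambda$-free* if no nonempty proper subfamily has its sum in $\Lambda$. Schedules $p,\tilde p$ on $(0,t)$ are *$\Lambda$-equivalent* if $F_p=F_{\tilde p}$ on all $\Lambda$-free tuples. For $\Lambda=t\mathbb Z$ this is ordinary equivalence.

This relation involves only the values off $\Lambda$. It survives reversal of either schedule, and restriction of both to a group containing $\Lambda$. The two-step and three-step conclusions of section 5 remain valid for steps outside $\Lambda$.

**(A)** *Let $\Lambda'\subset\Lambda$ be lattices. Suppose that $p,\tilde p$ are $\Lambda'$-equivalent on $(0,t)$, agree off $\Lambda$, and differ at $h\in\Lambda\setminus\Lambda'$. Then $h\neq t/2$, they also differ at $t-h$, and the schedules $p$ and $p(h+\cdot)$ are $\Lambda$-equivalent on $(0,t-h)$.*

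Indeed, $d=p-\tilde p$ satisfies $d(t-h)=-d(h)$ by the two-step condition. If $X$ is $\Lambda$-free with sum $t-h$, then $(h,X)$ is $\Lambda'$-free. An ordering of $(h,X)$ has a proper partial sum in $\Lambda$ only when $h$ is first or last. Therefore

$$0=F_p(h,X)-F_{\tilde p}(h,X)=d(h)\big[F_{p(h+\cdot)}(X)-F_p(X)\big].$$

**(B)** *Let $w$ be odd and $L$-periodic. Let $D$ be defined on $(0,\nu L)\setminus L\mathbb Z$, where $\nu$ is a positive integer, with $D(\nu L-x)=-D(x)$. Suppose that*

$$D(x)(w(y)+w(z))+D(y)(w(z)+w(x))+D(z)(w(x)+w(y))=0 \tag{6.1}$$

*for all positive $x,y,z\notin L\mathbb Z$ with sum $\nu L$. Then, for $x,y,z\in(0,L)$ with sum in $L\mathbb Z$, the quantity $D(x+iL)(w(y)+w(z))$ is independent of $i\in\{0,\dots,\nu-1\}$.*

We may assume $\nu\ge2$ and, by reflection, $x+y+z=L$. Denote this quantity by $d_1(i)$, and its analogues for $y,z$ by $d_2(j),d_3(l)$. By (6.1),
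$$d_1(i)+d_2(j)+d_3(l)=0\qquad\text{when }i+j+l=\nu-1.$$
Moving one unit from one index to another shows that the three functions are affine, with a common slope. The identity (6.1) for the reflected points $\nu L-x-iL$, etc., shows that the sum also vanishes when $i+j+l=2\nu-1$. So the slope is zero.

Now let $q\sim\tilde q$, with $u,v\neq0$ and $\langle u\rangle\not\subset H:=\langle v\rangle$. By Theorem 5.1(a), the function $w=u1_{\mathbb R\setminus H}$ is nonzero, odd and $H$-periodic. Its periods form a lattice $\Lambda_0=L\mathbb Z$, on which $w$ vanishes, and $H\subset\Lambda_0\subset\langle u\rangle$. We define

$$\Lambda_{j+1}=\{h\in\Lambda_j:\ q(x+h)=q(x)\text{ for all }x\notin\Lambda_j\}.$$

These lattices decrease and contain $T$. They therefore stabilize at a lattice $\Lambda$, and $q$ is $\Lambda$-periodic off $\Lambda$. We claim that $H\subset\Lambda$.

Consider the following assertion.

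$(P_j)$ There are a lattice $\Lambda'\subset\Lambda_{j+1}$, a horizon $t\in\Lambda'$, and two $\Lambda'$-equivalent schedules on $(0,t)$ that coincide with $q$ off $\Lambda_j$ and differ at some $h\in\Lambda_j\setminus\Lambda_{j+1}$.

If the claim fails, take the last $j$ with $H\subset\Lambda_j$. Then $q,\tilde q$ and $\Lambda'=T\mathbb Z$ satisfy $(P_j)$.

Moreover, $(P_j)$ implies $(P_{j-1})$ for $j\geq1$. By (A), for both $h'=h$ and $h'=t-h$, the schedules $q$ and $q(h'+\cdot)$ are $\Lambda_j$-equivalent on $(0,t-h')$. They agree off $\Lambda_{j-1}$, because $h'\in\Lambda_j$. If both pairs agreed off $\Lambda_j$, then $t\in\Lambda_{j+1}$ would give $h\in\Lambda_{j+1}$. So one of the pairs satisfies $(P_{j-1})$.

It remains to refute $(P_0)$. By (A), we may assume $h<t/2$. The function $\rho=q1_{\mathbb R\setminus\Lambda_0}$ is $\Lambda'$-periodic, with odd part $w$. We shall show that $D=\rho(h+\cdot)-\rho$ vanishes, contradicting $h\notin\Lambda_1$.

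*Reduction to a periodic increment.* By (A), $\rho$ and $\rho(h+\cdot)$ are $\Lambda_0$-equivalent on $(0,t-h)$. Their odd parts for this horizon are $w-D/2$ and $w+D/2$. Hence the three-step condition is (6.1), and (B) applies.

For each $x\notin\Lambda_0$ there is a $y$ with $y,x+y\notin\Lambda_0$ and $w(y)\ne w(x+y)$. Otherwise $w(x)=w(2x)=\cdots$ for as long as these multiples avoid $\Lambda_0$. The multiples either reach the class of $-x$ or run through infinitely many classes. In both cases $w(x)=0$, and then $x$ would be a period of $w$.

It follows from (B) that $D=f$ on $(0,t-h)$, where $f$ is odd, $L$-periodic, and compatible with $w$ modulo $L$. The same argument for $t-h$ gives $D=f'$ on $(-h,0)$, with $f'$ also $L$-periodic. Summing $D$ along a coset of $\Lambda_0$ over one period $t$ gives

$$(t-h)f+hf'=0.$$

So it suffices to prove $f=0$. If $\Lambda'\ne t\mathbb Z$, then $\rho$ has a positive period at most $t/2$. In that case $D=f$ everywhere, so $f=f'=0$.

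We may thus assume that the two schedules in $(P_0)$ are equivalent. Apply (5.2) to them, with steps $(h,h,x,y)$, where $0<x<L$ and $y=t-2h-x$. Let $v_0\neq0$ be half their difference at $h$. For this pair,
$$W(x,y)=0,\qquad W(h,x)=-W(h,y)=v_0w(x),\qquad f(y)=-f(x).$$
Equation (5.2) reduces to $4v_0w(x)f(x)=0$. Hence

$$wf=0. \tag{6.2}$$

*Separation of $w$ and $f$.* Suppose that $f\neq0$. Consider the groups $G\supset\Lambda_0$ for which $w1_G\neq0$, $f1_G\ne0$, and $w$ is $G$-periodic off $G$. The group $\mathbb R$ is one of them. Choose $G$ so that $w1_G$ has the fewest support points per period. Working modulo $L$, put $G_w=\langle w1_G\rangle$ and $G_f=\langle f1_G\rangle$.

By Theorem 5.1(a) and the choice of $G$, the function $w$ is $G_f$-periodic off $G_f$. Also $w1_{G_f}\ne0$, since otherwise all elements of $G_f\supsetneq\Lambda_0$ would be periods of $w$. Minimality gives $G_w\subset G_f$. Equality is excluded by (6.2) and Theorem 5.1(c).

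By Theorem 5.1(a) again, $G_w=\ell\mathbb Z$ is a lattice, and $f_1=f1_{G\setminus G_w}$ is nonzero and $\ell$-periodic.

*A second application of (A).* Put $\rho_1=\rho1_G$, and choose $a\in G_w\cap(0,L)$ with $w(a)\ne0$. By reversal and restriction, $\rho_1(x)$ and $\rho_1(-x)$ are $\Lambda_0$-equivalent on $(0,t-h)$. They agree off $G_w$ and differ at $a$. By (A), $\rho_1$ and $\rho_1(a+\cdot)$ are $G_w$-equivalent on $(0,t-h-a)$.

Let $D_1=\rho_1(a+\cdot)-\rho_1$. Since $\rho_1$ is even off $G_w$, the odd parts of the last pair, off $G_w$, are $-(f_1+D_1)/2$ and $-(f_1-D_1)/2$. So (B) applies to $f_1,D_1$ and $\ell$.

We have $t-h-a>h$, because $t-2h\ge L>a$. For $0<x<\ell$, telescoping gives

$$\sum_{0\le i<h/\ell}D_1(x+i\ell)=\sum_{0\le i<a/\ell}\big[\rho_1(x+h+i\ell)-\rho_1(x+i\ell)\big]=\frac a\ell f_1(x).$$

Thus the constant in (B) equals $(a/h)f_1(x)(f_1(y)+f_1(z))$. Substituting into (6.1), we find that $f_1$ is compatible with itself modulo $\ell$. This contradicts Theorem 5.1(b).

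Hence $f=0$, the assertion $(P_0)$ is false, and $H\subset\Lambda$. We have proved:

**Theorem 6.1.** Let $q\sim\tilde q$, with $u,v\ne0$ and $\langle u\rangle\not\subset\langle v\rangle$. Then $q=b\circ p$ and $\tilde q=\tilde b\circ p$ for two words $b,\tilde b$ and a nonzero schedule $p$ whose horizon belongs to $\langle u\rangle$. ///

## 7. The case of equal groups.

Let $q\sim\tilde q$, with $u,v\neq0$ and $\langle u\rangle=\langle v\rangle$. We use the normalization of Theorem 5.1(c). Then $n=5$ or $n\ge7$. For $x,y\in\{1,\dots,n-1\}$,

$$W(x,y)=2\lambda\mu\big(c(x)c(y)-c'(x)c'(y)\big),\qquad W(1,1)=2W(1,2)\neq0.$$

*The even part is constant on $\{1,\dots,n-1\}$.* If $n=5$, the steps $(1,1,1,2)$ in (5.2) give $6W(1,1)(e(1)-e(2))=0$, which proves this.

Let $n\ge7$. For $\theta=\pi g/n$, put $s_j=\sin j\theta$ and $\phi_j=e(j)s_j^2$. For positive integers with $i+j+l<n$, put

$$N_{ijl}=\phi_{i+j+l}-\phi_{i+j}-\phi_{i+l}-\phi_{j+l}+\phi_i+\phi_j+\phi_l,\qquad E_{ijl}=\frac{N_{ijl}}{s_is_js_ls_{i+j+l}}.$$

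The addition formulas give
$$c(i)+c(j)=\frac{s_{i+j}}{s_is_j},\qquad c(i)c(j)+c(j)c(l)+c(l)c(i)=1+\frac{s_{i+j+l}}{s_is_js_l}.$$
Hence, for integer steps, the sum in (5.2) with $c(x_i)c(x_j)$ in place of $W(x_i,x_j)$ equals
$$E_{x_1x_2x_3}+\sum_{j=1}^4e(x_j).$$
Therefore (5.2) says that *every $E_{ijl}$ is unchanged when $g$ is replaced by $g'$.*

The same identity shows that $e=1$ gives $E=-4$. For the present argument we may thus add a constant to $e$ so that $E_{123}=0$. We shall show that this normalized $e$ vanishes on $\{1,\dots,n-1\}$.

Put $\eta=2\cos2\theta$, and let $\eta'\ne\eta$ be the corresponding number for $g'$. Then

$$\frac{s_2^2}{s_1^2}=\eta+2,\quad \frac{s_3}{s_1}=\eta+1,\quad \frac{s_4}{s_2}=\eta,\quad \frac{s_5}{s_1}=\eta^2+\eta-1,\quad \frac{s_6}{s_2}=\eta^2-1.$$

Since $n\ge7$, neither $\eta$ nor $\eta'$ is $0$ or $\pm1$. Also $\eta+\eta'\notin\{-1,-2\}$, because an automorphism of $\mathbb Q(\zeta)$ sends $\eta$ to $2\cos(2\pi/n)>1$ and $\eta'$ into $[-2,2]$.

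Direct expansion gives

$$N_{222}+N_{114}=2N_{123},\qquad N_{113}-N_{111}=N_{122}-N_{112}=N_{123}-N_{114}.$$

The first identity yields $(\eta+2)E_{222}+\eta E_{114}=0$. Like every relation below, it holds for both $\eta$ and $\eta'$. So $E_{222}=E_{114}=0$. The other identities now yield

$$E_{111}=(\eta^2+\eta-1)E_{113},\qquad E_{112}=(\eta+1-\eta^{-1})E_{122}.$$

As $\eta+\eta'\neq-1$, we get $E_{111}=0$.

Suppose that $E_{112}\ne0$. Then $\eta-\eta^{-1}=\eta'-\eta'^{-1}$, so $\eta\eta'=-1$ and $\eta^2\ne\eta'^2$. The equation $N_{222}=0$ reads
$$(\eta-\eta^{-1})^2e(6)-3e(4)+3\eta^{-2}e(2)=0,$$
and hence $e(2)=0$. Next, $N_{111}=0$ reads $(\eta+1)^2e(3)+3e(1)=0$. As $\eta+\eta'\neq-2$, this gives $e(1)=e(3)=0$. But then $E_{112}=4\eta e(4)/(2-\eta)$, which cannot have the same nonzero value for $\eta$ and $\eta'$. So $E_{112}=0$.

The equations $N_{111}=N_{112}=0$ say that $\phi_j=\alpha j^2+\beta j$ for $1\le j\le4$, with $\alpha,\beta$ depending on the choice of $g$ or $g'$. Suppose that this holds for $j<t$, where $5\le t<n$. Then

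$$N_{1,3,t-4}=N_{2,2,t-4}=\phi_t-\alpha t^2-\beta t.$$

Thus $(\eta+1)E_{1,3,t-4}=(\eta+2)E_{2,2,t-4}$ for both $\eta$ and $\eta'$, so both sides vanish. By induction, the formula for $\phi_j$ holds for all $j<n$.

Since $\phi_j=\phi_{n-j}$, we have $\phi_j=\alpha j(j-n)$. The values $j=1,2$ give
$$(n-1)(\eta+2)e(2)=2(n-2)e(1)$$
for both $\eta$ and $\eta'$. Hence $e(1)=e(2)=0$ and $\alpha=0$, as required. Returning to the original $e$, we denote its constant value on $\{1,\dots,n-1\}$ by $\kappa$.

*The coefficients satisfy $\lambda=\pm\mu$.* Restrict the schedules to $\mathbb Z$ and subtract $\kappa$. By sections 3 and 4, the words $o=u+v$ and $\tilde o=u-v$ are equivalent. Writing now $o_j=o(j)$, we have $F_o(1,1,1,1,n-4)=24Q(o)$, where

$$Q(o)=o_1o_2(2o_3o_4-2o_1o_3+o_1o_2).$$

Regard $Q(o)-Q(\tilde o)$ as a quartic form in $(\lambda,\mu)$. It is odd in $\mu$, and by section 4 it vanishes at $\lambda=\mu$. So it equals $B\lambda\mu(\lambda^2-\mu^2)$ for a constant $B$.

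To see that $B\neq0$, evaluate at the point where $u(1)=v(1)=\frac12$. There $\tilde o_1=0$, so $Q(\tilde o)=0$. Put $Y=c(1)^2$ and $Y'=c'(1)^2$. Then $o_j=\big(c(1)c(j)-c'(1)c'(j)\big)/(Y-Y')$. The multiple-angle formulas give

$$o_1=1,\quad o_2=\frac12,\quad o_3=\frac13+\frac{8}{3(3Y-1)(3Y'-1)},\quad o_4=\frac14+\frac1{(Y-1)(Y'-1)}.$$

The denominators are nonzero, since $n\ge5$. Consequently,

$$Q(o)=\frac{(Y+1)(Y'+1)}{(3Y-1)(3Y'-1)(Y-1)(Y'-1)}\ne0.$$

Thus $B\neq0$, and the actual coefficients satisfy $\lambda=\pm\mu$. The values of $q$ and $\tilde q$ at the integers therefore form a cotangent pair.

*The blocks between the integers are equal.* Off $\mathbb Z$ we have $q=\tilde q=e$. Let $X$ be $\mathbb Z$-free with sum $n-2$ and at least two steps, and put $F_j=F_{e(j+\cdot)}(X)$. By reversal, $F_0=F_2$.

In $F_q(1,1,X)$, the orderings in which the steps of $X$ are consecutive contribute

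$$2\big(q(1)q(2)+q(-1)q(-2)\big)F_0+2q(1)q(-1)F_1.$$

Every other ordering visits no integer in $(0,n)$, or only $1$, or only $n-1$. Pairing each with its reversal shows that their total depends only on $e$. Hence
$$0=F_q(1,1,X)-F_{\tilde q}(1,1,X)=4W(1,1)(F_0-F_1).$$
So $e$ and $e(1+\cdot)$ are $\mathbb Z$-equivalent on $(0,n-2)$.

For this pair, the two-step condition gives $e(x)+e(x+2)=2e(x+1)$. Thus $e(x+1)-e(x)=f(x)$ on $(0,n-1)\setminus\mathbb Z$, with $f$ odd and $1$-periodic. The odd parts of the pair are $-f$ and $0$. By the three-step condition, $f$ is compatible with itself modulo $1$. So $f=0$ by Theorem 5.1(b).

Together, these three facts give:

**Theorem 7.1.** Let $q\sim\tilde q$, with $u,v\neq0$ and $\langle u\rangle=\langle v\rangle$. Then $q=b\circ p$ and $\tilde q=\tilde b\circ p$, where $(b,\tilde b)$ is a cotangent pair and the horizon of $p$ generates $\langle u\rangle$. ///

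## 8. The classification of equivalent schedules.

Let $q\sim\tilde q$ be supported in a group $G$ containing $T$. We show, by induction on the number of impulses of $q$, that (2.3) holds with the horizon of $p$ in $G$.

If $v=0$ or $u=0$, then $\tilde q=q$ or $\tilde q=q^*$, and we take $p=q$. If both are nonzero and $\langle u\rangle=\langle v\rangle$, we use Theorem 7.1.

In the remaining case we may assume $\langle u\rangle\not\subset\langle v\rangle$, since the form (2.3) survives reversal of $\tilde q$. Theorem 6.1 gives $q=b\circ p$ and $\tilde q=\tilde b\circ p$, where $p\neq0$ has horizon $L\in G$. The restrictions of $q,\tilde q$ to $L\mathbb Z$ are equivalent and have fewer impulses. We apply the induction hypothesis to them, with the group $L\mathbb Z$.

The innermost factors so obtained have horizon and support in $L\mathbb Z$, so they are words after rescaling. Appending $p$ to both factorizations completes the induction. With Theorem 4.1, we obtain our main result.

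**Theorem 8.1.** Two finite real schedules on $(0,T)$ give the same terminal state in (2.1) for every continuous kernel $K$ if and only if they have the form (2.3). ///

We draw some consequences. The two words of a cotangent pair are rearrangements of each other. If they are neither equal nor reversals of each other, then $\lambda\ne0$, and $n=5$ or $n\ge7$. In that case each has at least three distinct nonzero entries. Moreover,

$$\frac{b_2-b_{n-2}}{b_1-b_{n-1}}=\frac{\cos(2\pi g/n)}{1+\cos(2\pi g/n)}$$

is then irrational. Finally, all entries of the words in (2.3) act at rational multiples of $T$. Hence:

**Corollary 8.2.** Let $q\sim\tilde q$.

(a) The two schedules have the same strengths, counted with multiplicity. Thus every cost $\Psi(y(T))+\sum_i\psi(a_i)$ has the same value on both.

(b) If $q$ uses at most two distinct strengths, or if all ratios of its strengths are rational, then (2.3) holds with $b^0,\tilde b^0$ empty.

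(c) If no impulse time of $q$ is a rational multiple of $T$, then $\tilde q=q$ or $\tilde q=q^*$. ///

For integer times and strengths $-1$, substituting the complete symmetric function $h_j$ for $k(j)$ in (3.2) gives a ribbon Schur function, up to sign [BTW, Proposition 2.1]. Part (b), with the factorization taken in $G=\mathbb Z$, then gives the classification of [BTW].

The example in section 1 is a cotangent pair with $n=5$, $g=1$, $g'=2$. With $k_j=k(j)$, both of its schedules give

$$y(5)=k_5+\varphi^2(k_1k_4+k_2k_3)+\varphi^3(k_1^2k_3+k_1k_2^2+k_1^3k_2).$$

## 9. The case of impulsive ordinary differential equations.

For constant $K$, equation (2.1) is a scalar differential equation, and $y(T)=e^{KT}\prod_i(1+a_i)$. Such equations detect only this one product.

The situation changes when unobserved state variables are allowed. Consider $\dot x=Ax$ in $\mathbb R^d$, with $A$ constant and $x(0)=(1,0,\dots,0)$. At each $\tau_i$, let the first coordinate be multiplied by $1+a_i$. Then $y=x_1$ satisfies (3.1), with $k(t)=(e^{At})_{11}$.

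Every polynomial $k$ with $k(0)=1$ arises in this way. Indeed, let $A$ be differentiation on the polynomials of degree less than $d$, written in the basis $k,t,\dots,t^{d-1}$. Polynomials interpolate arbitrary values at finitely many points, so the criterion (3.3) applies again, and we obtain:

**Theorem 9.1.** Two finite real schedules on $(0,T)$ give the same value of $x_1(T)$, for every dimension $d$ and every real $d\times d$ matrix $A$, if and only if they have the form (2.3). ///
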